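\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ev}[1]{\mathsf{#1}}

\begin{document}
\title{Lossless Nonblocking Coordination under Partial Observations:
2EXPTIME-Complete with Observable Shared Events, Undecidable in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Coordination control of discrete-event systems relies on sufficient conditions, such as the observer property, to match the least restrictive global supervisor. This paper studies the exact condition for nonblocking control under partial observations, assuming that controllable events are observable. The information that a subsystem passes to the coordinator is called lossless if it suffices to achieve the global optimum whatever finite system the subsystem is composed with. For subsystems whose shared events are observable, losslessness is characterized and is shown to be compositional. Every such subsystem has a coarsest lossless reporter, computable from that subsystem alone in doubly exponential time, and deciding whether a coordinator event set is lossless is 2EXPTIME-complete. If one shared event is allowed to be unobservable, the problem becomes undecidable, and the lossless instances cannot even be enumerated.
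\end{abstract}

\section{Introduction}
  The subject of this paper is the information that a coordinator needs from the subsystems of a modular discrete-event system. Such a system is a synchronous product of finite generators. Its least restrictive safe and nonblocking supervisor may use every observable event of every subsystem. In coordination control, this supervisor is replaced by local supervisors and a coordinator that follows only some of the events. The designer has to choose these events, and would like to do so without losing any behavior and without inspecting the whole product.

  Komenda, Masopust, and van Schuppen \cite{KMS10} gave conditions under which their coordination scheme achieves the global optimum, for prefix-closed specifications and complete observations. The main ones are the observer property \cite{WW96} and output control consistency (OCC) \cite{ZW90}. They are checked on individual subsystems and do not depend on which conditionally decomposable specification is to be met. Blocking and partial observations were named in \cite{KMS10} as the two directions for further work.

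  Both have since been studied by means of sufficient conditions. OCC has been weakened to local control consistency \cite{SB11,KMS13}, and a coordinator for nonblockingness is constructed in \cite{KMS13}. Conditions for partial observations are given in \cite{KMS14,KMS15}; they involve the supervisors computed for a particular specification. Modified observation consistency is a condition on the plant alone, but it has recently been proven undecidable \cite{MKMJ26}. That result concerns one sufficient condition. It leaves open whether the desired property itself can be decided.

  In this paper, we study that property. A \emph{reporter} describes what a subsystem tells the coordinator, the projection to a coordinator event set being the usual example. We call it \emph{lossless} if the global optimum can be achieved through it in every environment, where an environment is any finite, partially observed generator standing for the other subsystems and their specifications. Controllable events are assumed to be observable throughout. We prove the following.
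  \begin{enumerate}
    \item If the shared events are observable, then a reporter is lossless if and only if it determines one canonical finite-state reporter (Theorem~\ref{thm:char}). Lossless reporters chosen separately for any number of subsystems together achieve the global optimum (Theorem~\ref{thm:modular}).
    \item Under the same assumption, the canonical reporter is computable in time doubly exponential in the size of the subsystem (Theorem~\ref{thm:compute}). Deciding whether a coordinator event set is lossless is 2EXPTIME-complete (Theorem~\ref{thm:complete}).
    \item With one unobservable and two observable shared events, the lossless instances are not recursively enumerable (Theorem~\ref{thm:undec}). Hence no effective list of decidable sufficient conditions covers them all.
  \end{enumerate}

  Quantification over environments is also the basis of compositional synthesis \cite{FMFA07,MMF17,MMF23}, where equivalences that preserve the result of synthesis are established by sufficient simplification rules. The equivalence used below is a version of these for partial observations, and its decidability is settled along the way (Corollary~\ref{cor:equiv}). For nonblockingness without control, the corresponding preorder is decided in \cite{WM11}. The coarsest observer refining a given map is computed in \cite{WW04}; our reporter is coarsest for optimality itself, and Example~\ref{ex:machine} shows that observers can reveal far more than is needed.

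  The paper proceeds as follows. Section~\ref{sec:prelim} recalls control under partial observations, and Section~\ref{sec:concepts} states the problem. The characterization is proven in Section~\ref{sec:synthesis}. Section~\ref{sec:procedure} contains the algorithm and the lower bound, and Section~\ref{sec:hidden} the undecidability result. Section~\ref{sec:conclusion} concludes.

\section{Modular discrete-event systems\\ with partial observations}\label{sec:prelim}
  For background, see \cite{CL08}. A \emph{generator} $A=(Q,E,f,q_0,Q_m)$ is a finite deterministic automaton with a partial transition function $f$, generated language $L(A)$, and marked language $L_m(A)$. In a synchronous product, all tuples of states are regarded as states, whether reachable or not. Each event is controllable or uncontrollable, and observable or unobservable, with the same status in all generators. \emph{Every controllable event is observable.} The projection erasing the unobservable events is denoted by $O$, and the set of uncontrollable events by $E_u$.

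  Let $\opt(A)$ be the largest prefix-closed language $M\subseteq L(A)$ that is
  \begin{itemize}
    \item \emph{controllable}: $ME_u\cap L(A)\subseteq M$,
    \item \emph{normal}: $O^{-1}O(M)\cap L(A)=M$, and
    \item \emph{nonblocking}: every string of $M$ is a prefix of a string of $M\cap L_m(A)$.
  \end{itemize}
  As controllable events are observable, a nonblocking supervisor exists if and only if $\opt(A)\neq\emptyset$, and $\opt(A)$ is then the closed-loop language of the least restrictive one \cite{LW88,CL08}.

  Specifications are represented by the marking. Let $G_1,\dots,G_n$ be generators over $E_1,\dots,E_n$. A conditionally decomposable regular specification \cite{KMS10} has the form $K=K_1\|\cdots\|K_n$, with $K_i$ over $E_i\cup E_0$ for some $E_0\subseteq\bigcup_i E_i$. Add self-loops under $E_0\setminus E_i$ to $G_i$, and compose it with a recognizer of $K_i$ whose transition function is total. This preserves the generated language of the product and intersects its marked language with $K$. The events of $E_0$ then count as shared events.

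  We use a description of $\opt(A)$ by state estimates, cf.~\cite{CM89}. An \emph{estimate} is a nonempty set of states closed under unobservable transitions. The \emph{initial estimate} $X_0$ is the least one containing $q_0$. For an observable event $e$, let $X\cdot e$ be the possibly empty set of states reached from $X$ by $e$ followed by unobservable events. For an unobservable event $e$, let $X\cdot e=X$. The notation extends to strings, and $X_0\cdot s$ is called the estimate of $s\in L(A)$.

  \begin{definition}\label{def:good}
    Let $\cG$ be a family of estimates and $x\in X\in\cG$. A \emph{$\cG$-path} from $(X,x)$ is a string $s$ such that $f(x,s)$ is defined and $X\cdot s'\in\cG$ for every prefix $s'$ of $s$. It is a \emph{$\cG$-completion} if $f(x,s)\in Q_m$. The family $\cG$ is \emph{good} if, for every $X\in\cG$,
    \begin{enumerate}
      \item[(G1)] $X\cdot e\in\cG$ whenever $e$ is uncontrollable and $X\cdot e\ne\emptyset$, and
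      \item[(G2)] there is a $\cG$-completion from $(X,x)$ for every $x\in X$.
    \end{enumerate}
    The union of all good families is good. Its members are called \emph{winning}, and its paths and completions are called \emph{safe}.
  \end{definition}

  \begin{lem}\label{lem:opt}
    (a) A string $s\in L(A)$ belongs to $\opt(A)$ if and only if the estimates of all its prefixes are winning.
    (b) An estimate contained in a winning estimate is winning.
  \end{lem}
  \begin{proof}
    (a) If $s\in\opt(A)$, then by normality every state of $X_0\cdot s$ is reached by a string of $\opt(A)$ with observation $O(s)$. Controllability and nonblockingness therefore give (G1) and (G2) for the estimates of the strings of $\opt(A)$. Conversely, the language described in (a) is prefix-closed and normal by its definition, controllable by (G1), and nonblocking by (G2).

    (b) Since $X'\subseteq X$ implies $X'\cdot s\subseteq X\cdot s$, the estimates contained in winning estimates form a good family.
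  \end{proof}

  We usually prove that the members of a family are winning by showing that the family is good once the winning estimates are added to it. For (G2), it is then enough to find a path through the family to a winning estimate. The largest good subfamily of a given family is obtained by repeatedly deleting the estimates that violate (G1) or (G2). This takes time polynomial in the sizes of the family and the generator.

\section{Concepts}\label{sec:concepts}
  A \emph{subsystem} is a generator $G=(Q,E,f,q_0,Q_m)$ with a set $E_s\subseteq E$ of \emph{shared} events. An \emph{environment} is a generator $T$ whose event set meets $E$ exactly in $E_s$. All other events of $G$ and $T$ are \emph{private}. An environment may have any number of private events, including unobservable ones. The projection to $E$ is denoted by $P$.

  \begin{definition}
    A \emph{reporter} for $G$ is a map $\rho$ from $O(L(G))$ to strings of \emph{messages} such that $\rho(\eps)=\eps$, and $\rho(oe)$ is $\rho(o)$ followed by at most one message. Every occurrence of an observable shared event $e$ must produce a message, and no other event may produce a message that $e$ produces. We write $\rho(s)$ for $\rho(O(s))$.
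  \end{definition}

  These are causal reporter maps as in hierarchical control \cite{ZW90,WW96}. A \emph{coordinator event set} is a set $E_k\subseteq E$ of observable events containing all observable shared events. The projection $P_k$ to such a set is a reporter.

  A supervisor has a \emph{view} $v(w)$ of the string $w$ generated so far, and is given by a set $R$ of permitted views. It disables a controllable event $e$ after $w$ if
  \[
    v(we)\ne v(w)\quad\text{and}\quad v(we)\notin R\,.
  \]
  If $v$ is a projection, this is an ordinary supervisor over the corresponding event set. An event occurs in the closed-loop system if the plant can execute it and no supervisor disables it.

  Two views of $G\|T$ are considered. A \emph{local supervisor} has the view $O(P(w))$. An \emph{outside supervisor} sees the messages of $\rho$ and the observable private events of $T$, in the order of their occurrence. It thus has the combined power of the coordinator and the supervisors of all other subsystems.

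  \begin{definition}\label{def:lossless}
    A reporter $\rho$ is \emph{lossless} if, for every environment $T$ with $\opt(G\|T)\ne\emptyset$, there are a local and an outside supervisor whose closed-loop language is $\opt(G\|T)$. A coordinator event set $E_k$ is lossless if $P_k$ is.
  \end{definition}

  Only the joint behavior of the supervisors is prescribed. Unlike in \cite{KMS10}, they are not required to meet projections of the specification separately.

  \begin{prob}
    Given a subsystem, describe its lossless reporters, and decide whether a given coordinator event set is lossless.
  \end{prob}

\section{Control synthesis with lossless reporters}\label{sec:synthesis}
  In this section and in Section~\ref{sec:procedure}, \emph{all shared events are observable}.

\subsection{Auxiliary results}
  Let $\cX$ be the set of estimates of the strings of $L(G)$. Let $X\in\cX$, and let $B$ be an estimate of an environment $T$. As the unobservable events are private, $X\times B$ is an estimate of $G\|T$, and
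  \begin{equation}\label{eq:product}
    (X\times B)\cdot e=
    \begin{cases}
      (X\cdot e)\times B & \text{if $e$ is private to $G$,}\\
      X\times (B\cdot e) & \text{if $e$ is private to $T$,}\\
      (X\cdot e)\times (B\cdot e) & \text{if $e\in E_s$.}
    \end{cases}
  \end{equation}
  The initial estimate of $G\|T$ is the product of the initial estimates.

  \begin{definition}
    The \emph{type} of an estimate $B$ of an environment $T$ is
    \[
      \theta(B)=\{X\in\cX\mid X\times B\text{ is winning in }G\|T\}\,.
    \]
    Estimates $X,X'\in\cX$ are \emph{equivalent} if they belong to the same types, taken over all environments and all their estimates. The class of the estimate of a string $s$ is denoted by $[s]$; it depends only on $O(s)$.
  \end{definition}

  By (G1), every type is closed under taking nonempty successors by private uncontrollable events of $G$. The \emph{type of an environment} is the type of its initial estimate.

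  \begin{lem}\label{lem:initial}
    Every type is the type of some environment.
  \end{lem}
  \begin{proof}
    Given $T$ and $B$, add a new unmarked initial state $t_*$, with transitions under new unobservable events to all states of $B$. The initial estimate is $B_*=B\cup\{t_*\}$, and $\theta(B_*)\subseteq\theta(B)$ by Lemma~\ref{lem:opt}(b). Conversely, $B_*$ and $B$ have the same successors under observable events, and $t_*$ can move into $B$. Hence the estimates $X\times B_*$ with $X\in\theta(B)$, together with the winning ones, form a good family.
  \end{proof}

  One environment is at least as helpful as any other. The \emph{gate environment} $H$ has a marked initial state $0$ and a state $t_e$ for each $e\in E_s$. A private controllable event $g_e$ leads from $0$ to $t_e$. From $t_e$, both $e$ and another private controllable event lead back to $0$. Let $V$ be the type of $H$. For $s\in L(G)$, let $\hat s$ be obtained by inserting $g_e$ immediately before each occurrence of each $e\in E_s$. We call $s$ \emph{viable} if $\hat s\in\opt(G\|H)$. Prefixes of viable strings are viable, and by Lemma~\ref{lem:opt}(a) the viability of $s\in L(G)$ depends only on $O(s)$.

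  \begin{lem}\label{lem:gate}
    Every type is contained in $V$. If $T$ is an environment and $w\in\opt(G\|T)$, then $P(w)$ is viable.
  \end{lem}
  \begin{proof}
    Fix $T$. For each winning estimate $X\times B$ of $G\|T$, put into $\cG$ the estimate $X\times\{0\}$, and the estimates $X\times\{t_e\}$ for all $e\in E_s$ with $B\cdot e\ne\emptyset$. Condition (G1) for $\cG$ follows from (G1) in $G\|T$ and \eqref{eq:product}. For (G2), first return to $0$ if necessary. Then take a safe completion in $G\|T$, delete the private events of $T$, and insert $g_e$ before each shared event $e$. Thus $\cG$ is good in $G\|H$, which proves the first claim. If $w\in\opt(G\|T)$ and $s=P(w)$, then the estimates of all prefixes of $\hat s$ lie in $\cG$, which proves the second.
  \end{proof}

\subsection{Characterization of lossless reporters}
  Define the \emph{canonical reporter} $\rho^*$ as follows. After a string $s$, a shared event $e$ produces the message $(e,[se])$. A private event $e$ produces the message $[se]$ if $[se]\ne[s]$, and no message otherwise. This reporter is realized by a transducer with state set $\cX$.

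  \begin{theorem}\label{thm:char}
    Let all shared events of $G$ be observable. For a reporter $\rho$, the following are equivalent.
    \begin{enumerate}
      \item[(a)] $\rho$ is lossless.
      \item[(b)] For all viable $s$ and $s'$, $\rho(s)=\rho(s')$ implies $[s]=[s']$.
      \item[(c)] For all viable $s$ and $s'$, $\rho(s)=\rho(s')$ implies $\rho^*(s)=\rho^*(s')$.
    \end{enumerate}
    In particular, $\rho^*$ is lossless, and it is coarsest in the sense that on viable strings it is a function of every lossless reporter.
  \end{theorem}
  \begin{proof}
    Let $v$ be the view of the outside supervisor.

    (a)$\Rightarrow$(b). Suppose that $s$ and $s'$ are viable, $\rho(s)=\rho(s')$, and $[s]\ne[s']$. By symmetry and Lemma~\ref{lem:initial}, we may assume that the type of some environment $T'$ contains the estimate of $s$ but not that of $s'$. Form $T$ from disjoint copies of $H$ and $T'$ by adding a transition from $0$ to the initial state of $T'$ under a new private controllable event $c$. The initial state of $T$ is $0$.

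    Since $c$ is controllable, the winning estimates of $G\|H$ remain winning. Since no transition leaves the copy of $T'$, its type is unchanged. Therefore
    \[
      \hat s,\ \hat s',\ \hat sc\in\opt(G\|T)\quad\text{and}\quad \hat s'c\in L(G\|T)\setminus\opt(G\|T)\,.
    \]
    The view $v(\hat s)$ is obtained from $\rho(s)$ by inserting $g_e$ before each message of each shared event $e$. Hence $v(\hat sc)=v(\hat s'c)$, and an outside supervisor that enables $c$ after $\hat s$ enables it after $\hat s'$. A local supervisor cannot disable $c$. Thus $\rho$ is not lossless.

    (b)$\Rightarrow$(a). Let $M=\opt(G\|T)\neq\emptyset$. Let the local supervisor permit the observations of viable strings, and let the outside supervisor permit $v(M)$. By Lemma~\ref{lem:gate}, no string of $M$ is disabled.

    For the other inclusion, let $w\in M$, and let $e$ occur after $w$ in the closed-loop system. If $e$ is uncontrollable, then $we\in M$. Otherwise, $P(we)$ is viable, by the local supervisor if $e\in E$ and by Lemma~\ref{lem:gate} if $e\notin E$. Moreover, $v(we)=v(w')$ for some $w'\in M$, where $w'=w$ if $e$ does not change the view. The view determines the report and the estimate of $T$. Hence the estimates of $we$ and $w'$ are of the form $X\times B$ and $X'\times B$, where $X$ and $X'$ are equivalent by (b). The second is winning, hence so is the first, and $we\in M$.

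    (b)$\Rightarrow$(c). By (b), the report of a viable string determines its class. Along a viable string, an event with no $\rho$-message is therefore private and preserves the class, so it has no $\rho^*$-message. For an event with a $\rho$-message, the report up to that message determines the classes before and after the event, and also the event itself if it is shared. This determines its $\rho^*$-message, if any.

    (c)$\Rightarrow$(b). The class $[s]$ is given by the last message of $\rho^*(s)$, and equals $[\eps]$ if there is no message.
  \end{proof}

  Now consider subsystems $G_1,\dots,G_n$ with reporters $\rho_1,\dots,\rho_n$, where the shared events of $G_i$ are those it has in common with another subsystem. The view of the \emph{coordinator} replaces each event by the tuple of messages it produces, and erases the event if it produces none. If the reporters are the projections to a common set $E_k$, the coordinator is simply a supervisor over $E_k$.

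  \begin{theorem}\label{thm:modular}
    Let all shared events be observable, let each $\rho_i$ be lossless for $G_i$, and let $M=\opt(G_1\|\cdots\|G_n)$ be nonempty. Then $M$ is the closed-loop language of a coordinator and $n$ local supervisors. The $i$th local supervisor depends only on $G_i$ and its set of shared events. With the canonical reporters, the coordinator needs to store only the current class of each subsystem.
  \end{theorem}
  \begin{proof}
    The product of all subsystems but $G_i$ is an environment for $G_i$, and a product of their estimates is an estimate of it. Replacing one factor at a time, we see that whether $X_1\times\cdots\times X_n$ is winning depends only on the classes of the $X_i$.

    Let the $i$th local supervisor permit the observations of the viable strings of $G_i$, and let the coordinator permit its views of $M$. No string of $M$ is disabled. If a controllable event $e$ occurs after $w\in M$, then, as in the previous proof, the projections of $we$ to the subsystems are viable and have the same reports as those of some $w'\in M$. By Theorem~\ref{thm:char}, they have the same classes. Hence the estimate of $we$ is winning, and $we\in M$.

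    With the canonical reporters, every change of class is announced. The coordinator can then permit a step exactly when the new tuple of classes is winning.
  \end{proof}

  No weaker condition on a single reporter can give this guarantee. If $\rho_1$ is not lossless, take an environment witnessing this as $G_2$. The coordinator and the second local supervisor together form an outside supervisor, so the optimum is not achieved, whatever $G_2$ reports.

\subsection{An example}
  We first relate losslessness to the conditions used in \cite{KMS10}. The projection $P_k$ is an \emph{$L_m(G)$-observer} if, whenever $s\in L(G)$ and $P_k(s)$ is a prefix of $t\in P_k(L_m(G))$, some extension of $s$ in $L_m(G)$ has the projection $t$. It is \emph{OCC} if $sue\in L(G)$ with $u\in(E\setminus E_k)^*$ and $e\in E_k\cap E_u$ implies $u\in E_u^*$.

  \begin{prop}\label{prop:observer}
    Let $G$ be nonblocking, with all its events observable. If $P_k$ is an $L_m(G)$-observer and OCC, then $E_k$ is lossless.
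  \end{prop}
  \begin{proof}
    Write $x_s=f(q_0,s)$ and fix $T$. Let $\cG$ consist of all $\{x_{s'}\}\times B$ such that $\{x_s\}\times B$ is winning for some $s$ with $P_k(s)=P_k(s')$. By Theorem~\ref{thm:char}, it suffices to show that $\cG$ is good.

    Condition (G1) is clear for events outside $E_k$. If $e\in E_k\cap E_u$ and $s'e\in L(G)$, then nonblockingness and the observer property give $sue\in L(G)$ with $P_k(u)=\eps$. By OCC, $u$ is uncontrollable, and (G1) follows.

    For (G2), let $w$ be a safe completion from the state $(x_s,t)$ of $\{x_s\}\times B$. By the observer property, the events of $E\setminus E_k$ in $w$ can be deleted, and others inserted, so that the result leads from $(x_{s'},t)$ to a marked state. Up to events of $E\setminus E_k$, each of its prefixes is a prefix of $w$. It is therefore a $\cG$-completion.
  \end{proof}

  \begin{exmp}\label{ex:machine}
    A machine has a marked initial state $0$, working states $1,\dots,m$, and a failure state $d$. Its shared events are controllable, with the transitions
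    \[
      0\xrightarrow{\ev{start}}1\,,\qquad m\xrightarrow{\ev{done}}0\,,\qquad d\xrightarrow{\ev{reset}}0\,.
    \]
    Its private events are observable and uncontrollable: $p_j$ leads from $j$ to $j+1$ for $1\le j<m$, and $\varphi_j$ leads from $j$ to $d$ for $1\le j\le m$.

    If $P_k$ is an observer, then every $\varphi_j$ is in $E_k$, because it destroys the possibility of $\ev{done}$ before $\ev{reset}$. Then every $p_j$ is in $E_k$ as well, because it destroys the possibility of $\varphi_j$ before the next shared event. Thus $E_k=E$.

    However, all working states are equivalent to $d$. If $\{j\}\times B$ is winning, then so is $\{d\}\times B$, by (G1). Conversely, the estimates $\{j\}\times B$ with $\{d\}\times B$ winning, together with the winning ones, satisfy (G1), and $\varphi_j$ gives (G2). Hence $E_k=E_s$ is lossless. For $n$ such machines, the coordinator distinguishes at most $2^n$ combinations of their states instead of $(m+2)^n$.
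  \end{exmp}

\section{Coarsest lossless reporters}\label{sec:procedure}
  To compute $\rho^*$, we compute all types. There are finitely many, but they are defined by infinitely many environments. The procedure builds new environments from the types found so far, and stops when no new type appears.

\subsection{Auxiliary results and definitions}
  For $Z\subseteq\cX$ and an uncontrollable event $u\in E_s$, let $\pre_u(Z)$ be the set of all $X\in V$ such that $X\cdot ru$ is empty or belongs to $Z$ for every string $r$ of private uncontrollable events of $G$.

  \begin{lem}\label{lem:operations}
    If $Z$ and $Z'$ are types, then so are $Z\cap Z'$ and $\pre_u(Z)$.
  \end{lem}
  \begin{proof}
    Take a new initial state $t_0$. For $Z\cap Z'$, let two private, observable, uncontrollable events lead from $t_0$ to environments of types $Z$ and $Z'$. For $\pre_u(Z)$, let one such event lead to $H$, and let $u$ lead to an environment of type $Z$. In both cases, (G1) shows that $\theta(\{t_0\})$ is contained in the stated set. Conversely, the estimates $X\times\{t_0\}$ with $X$ in that set, together with the winning ones, satisfy (G1). A private event of the environment leads from each of them to a winning estimate, which gives (G2).
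  \end{proof}

  The third operation accounts for blocking. It tracks sets of states that are kept from completing, an idea related to \cite{WM11}. A \emph{node} is a pair $(X,x)$ with $x\in X\in\cX$. It is \emph{marked} if $x$ is marked, and \emph{over} $Z$ if $X\in Z$. Its $e$-successor is $(X\cdot e,f(x,e))$, provided that $f(x,e)$ is defined. Let $N\le|Q|\,2^{|Q|}$ be the number of nodes.

  \begin{definition}
    Let $\cF$ be a family of types. A \emph{trap} is a pair $\kappa=(Z,Y)$, where $Z\in\cF$ and $Y$ is a set of nodes over $Z$, such that every node over $Z$ that is a successor of a node of $Y$ under a private event belongs to $Y$. For traps $\kappa=(Z,Y)$ and $\kappa'=(Z',Y')$, we write
    \begin{itemize}
      \item $\kappa\Rightarrow\kappa'$ if every node of $Y$ that is over $Z'$ belongs to $Y'$,
      \item $\kappa\Rightarrow_e\kappa'$, for $e\in E_s$, if every node over $Z'$ that is an $e$-successor of a node of $Y$ belongs to $Y'$.
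    \end{itemize}
  \end{definition}

  Define an environment $U_\cF$, whose initial state will not matter. Its states are the traps and the \emph{gates} $(\kappa,e,\kappa')$ with $\kappa\Rightarrow_e\kappa'$. Distinct private controllable events lead from $\kappa$ to $\kappa'$ whenever $\kappa\Rightarrow\kappa'$, from $\kappa$ to each gate $(\kappa,e,\kappa')$, and from this gate back to $\kappa$. The shared event $e$ leads from this gate to $\kappa'$. The marked states are the traps $(Z,Y)$ in which $Y$ has no marked node.

  For a state $b$ of $U_\cF$, let $(Z_b,Y_b)$ be $b$ itself if it is a trap, and its first component if it is a gate. Let $\cG_\cF$ be the largest good family of $G\|U_\cF$ contained in
  \begin{equation}\label{eq:constraint}
    \{X\times\{b\}\mid X\in Z_b\}\,,
  \end{equation}
  and put $\theta_\cF(\kappa)=\{X\mid X\times\{\kappa\}\in\cG_\cF\}$.

  The next lemma shows that an environment can impose the constraint \eqref{eq:constraint}. An uncontrollable transition from $b$ to an environment of type $Z_b$ would not do, because it would also offer a new way to complete. Partial observation lets us separate these two effects.

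  \begin{lem}\label{lem:trap}
    For every trap $\kappa=(Z,Y)$, the set $\theta_\cF(\kappa)$ is a type, and no node of $Y$ is over it.
  \end{lem}
  \begin{proof}
    Take two copies $b^0$ and $b^1$ of each state $b$ of $U_\cF$, and repeat each transition in both copies under the same event. Keep the marking only in copy $1$. Add an unobservable transition from $b^0$ to $b^1$. Finally, add a transition from $b^0$ to the initial state of an environment of type $Z_b$, under a new private, observable, uncontrollable event. The sets $\bar b=\{b^0,b^1\}$ are estimates of the resulting environment, and they follow the transitions of $U_\cF$.

    If $X\times\bar b$ is winning, then $X\in Z_b$ by (G1). Moreover, a completion from a state $(x,b^1)$ stays in copy $1$, so it is a completion in $G\|U_\cF$. The corresponding estimates $X\times\{b\}$ therefore form a good family within \eqref{eq:constraint}. Conversely, the estimates $X\times\bar b$ with $X\times\{b\}\in\cG_\cF$, together with the winning ones, form a good family. Indeed, the new observable event leads to a winning estimate because $X\in Z_b$, and a completion from $(x,b^0)$ can begin by moving to $(x,b^1)$. Thus $\theta_\cF(\kappa)=\theta(\bar\kappa)$.

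    For the second claim, suppose that $(X,x)\in Y$ and $X\in\theta_\cF(\kappa)$. Follow a $\cG_\cF$-completion from the state $(x,\kappa)$ of $X\times\{\kappa\}$. When the environment is in $b$, the current node of $G$ is over $Z_b$. By induction and the definition of $U_\cF$, it belongs to $Y_b$. At the end, both the node and $b$ are marked, which is a contradiction.
  \end{proof}

\subsection{Computation of coarsest lossless reporters}
  \begin{theorem}\label{thm:compute}
    Let all shared events of $G$ be observable. Start with $\cF=\{V\}$, and repeatedly add to $\cF$ the sets
    \[
      Z\cap Z'\,,\qquad \pre_u(Z)\,,\qquad \theta_\cF(\kappa)\,,
    \]
    for all $Z,Z'\in\cF$, all uncontrollable $u\in E_s$, and all traps $\kappa$, until nothing changes. The result is the family of all types. It is computed, together with $\rho^*$, in time $2^{O(N)}|E|^{O(1)}$.
  \end{theorem}
  \begin{proof}
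    By Lemmas~\ref{lem:operations} and~\ref{lem:trap}, only types are added. There are at most $2^N$ rounds, each with at most $4^N$ traps. This gives the time bound.

    Let $\cF$ be the final family, and let $T$ be any environment. For an estimate $B$ of $T$, let $Z(B)$ be the least member of $\cF$ containing $\theta(B)$. It exists by Lemma~\ref{lem:gate} and closure under intersection. We prove that
    \[
      \cG=\{X\times B\mid B\text{ is an estimate of }T,\ X\in Z(B)\}
    \]
    is good. This implies $\theta(B)=Z(B)\in\cF$, as required.

    \smallskip\noindent
    (G1) For private events of $G$, the condition holds because $Z(B)$ is a type. Let $e$ be an uncontrollable event of $T$ with $B\cdot e\ne\emptyset$. If $e$ is private, then $\theta(B)\subseteq\theta(B\cdot e)$, and hence $Z(B)\subseteq Z(B\cdot e)$. If $e$ is shared, then $\theta(B)\subseteq\pre_e(Z(B\cdot e))\in\cF$, and hence $Z(B)\subseteq\pre_e(Z(B\cdot e))$. In both cases, (G1) follows.

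    \smallskip\noindent
    (G2) For $t\in B$, let $Y(B,t)$ be the set of nodes $(X,x)$ over $Z(B)$ such that there is no $\cG$-completion from the state $(x,t)$ of $X\times B$. We have to show that these sets are empty. Put $\kappa(B,t)=(Z(B),Y(B,t))$.

    If a transition between members of $\cG$ leads to a state with a $\cG$-completion, then its source has one too. This has three consequences.
    \begin{itemize}
      \item The pair $\kappa(B,t)$ is a trap.
      \item If a private event $e$ leads from $t$ to $t'$ in $T$, then $\kappa(B,t)\Rightarrow\kappa(B\cdot e,t')$.
      \item If a shared event $e$ leads from $t$ to $t'$, then $\kappa(B,t)\Rightarrow_e\kappa(B\cdot e,t')$. Denote the resulting gate by $\gamma(B,t,e)$.
    \end{itemize}
    In addition, if $t$ is marked, then $Y(B,t)$ has no marked node, so $\kappa(B,t)$ is marked.

    Let $\cG'$ consist of all estimates $X\times\{\kappa(B,t)\}$ and $X\times\{\gamma(B,t,e)\}$ with $t\in B$ and $X\in\theta(B)$. It is contained in \eqref{eq:constraint}. It satisfies (G1) in $G\|U_\cF$. For private events of $G$, this holds because $\theta(B)$ is a type. If $e$ is uncontrollable and $X\cdot e\ne\emptyset$, then $e$ leads from $X\times\{\gamma(B,t,e)\}$ into $\cG'$ because $X\cdot e\in\theta(B\cdot e)$.

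    The family $\cG'$ also satisfies (G2). From a gate, first return to $\kappa(B,t)$. Then copy a safe completion from the state $(x,t)$ of $X\times B$. A private move of $T$ is replaced by the corresponding move between traps, and a shared event is executed through the corresponding gate. The resulting path stays in $\cG'$ and ends in a marked state.

    Thus $\cG'\subseteq\cG_\cF$, and $\theta(B)\subseteq\theta_\cF(\kappa(B,t))$. The latter set belongs to $\cF$, so it contains $Z(B)$. Every node of $Y(B,t)$ is therefore over it. By Lemma~\ref{lem:trap}, $Y(B,t)$ is empty.
  \end{proof}

\subsection{A matching lower bound}
  The reduction below verifies a computation by watching a single tape cell, a device familiar from games with incomplete information \cite{Reif84}. It is arranged so that one detectable error makes the monitor harmless in every environment.

  \begin{theorem}\label{thm:complete}
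    For subsystems whose shared events are observable, deciding whether a coordinator event set is lossless is 2EXPTIME-complete.
  \end{theorem}
  \begin{proof}
    The observations of viable strings are recognized by an automaton on $V$. Its transitions are $X\to X\cdot e$, where for a shared event $e$ we require that $X\times\{t_e\}$ be winning in $G\|H$. Once the types are known, Theorem~\ref{thm:char}(b) is checked by a search in two copies of this automaton synchronized on $E_k$. This proves the upper bound.

    For the lower bound, consider an alternating Turing machine started at cell $0$ of a blank cyclic tape with $2^m$ cells, where $m\ge1$ is given in unary. We may assume that all its computations halt, that the head moves in every step, and that there are exactly two transitions for each nonhalting state and tape symbol. Acceptance is 2EXPTIME-hard \cite{CKS81}. We construct a subsystem and a set $E_k$ that is lossless if and only if the machine rejects.

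    \smallskip\noindent
    \emph{1) A generator $D$ of purported computations.}
    The events $u_0,u_1,u_2$ are private, observable, and uncontrollable. All other events of $D$ are shared and controllable. From the initial state $d_0$, the event $\ev{quit}$ leads to the only marked state $\mathit{acc}$, and the event $\ev{next}$ begins the first step. A step in a nonhalting machine state consists of
    \begin{itemize}
      \item a tape symbol $a$, claimed to be scanned,
      \item the number $j\in\{1,2\}$ of a transition, preceded by $u_j$ if the machine state is universal, and
      \item $m$ pairs of bits $(o_1,n_1),\dots,(o_m,n_m)$, spelling an old and a new head position $o$ and $n$, least significant bit first.
    \end{itemize}
    Using a carry bit, $D$ enforces $n=o\pm1$ modulo $2^m$, as the transition prescribes. It is then in an \emph{end state}, which records $a$, the written symbol $a'$, and the new machine state. From there, $\ev{next}$ begins the following step. If the machine state is accepting, $\ev{next}$ leads to $\mathit{acc}$ instead; if it is rejecting, to a state without transitions. The only continuation from $\mathit{acc}$ is $u_0$ followed by an event $\#$, which leads to $d_0$.

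    A \emph{round} begins at each visit to $d_0$. An \emph{error} is an occurrence of $\ev{quit}$, or a completed step in which $o$ or $a$ disagrees with the configuration produced by the earlier steps of the round.

    \smallskip\noindent
    \emph{2) A monitor $A$.}
    A state of $A$ consists of a control state and $m$ registers $z_i=(\alpha_i,o_i,n_i,p_i)$ of four bits each, initially zero. All events of $A$ that are not events of $D$ are private and controllable. From the initial control state, $c_1$ leads to $d_0$ in a \emph{plain} copy of $D$, and $c_2$ leads to $d_0$ in a \emph{monitored} copy. Only $\mathit{acc}$ of the plain copy is marked.

    The monitored copy keeps a tape symbol $b$, initially blank, in its control state. It stores the $i$th pair of a step in $(o_i,n_i)$. The event $\ev{next}$ copies $n$ to $p$, and $\#$ resets $n$ to zero and $b$ to blank. At $d_0$, an event $\ev{flip}_i$ flips $\alpha_i$, and $\ev{quit}$ leads to $\mathit{acc}$ of the plain copy. At an end state, exactly one of the following guarded events is taken before $\ev{next}$.
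    \begin{itemize}
      \item $\ev{skip}_i$ requires $o_i\ne\alpha_i$ and has no further effect.
      \item $\ev{hit}$ requires $o=\alpha$. If $a=b$, it sets $b$ to $a'$. Otherwise, it moves to the same end state of the plain copy.
      \item $\ev{jump}_i$ requires $o_i\ne p_i$ and moves to the same end state of the plain copy.
    \end{itemize}
    Let $\pi$ map each state of $A$ to the underlying state of $D$, with the initial control state mapped to $d_0$. From any state $y$, the generator $A$ can follow every path of $D$ from $\pi(y)$ by inserting its own events. Let $E_k$ be the event set of $D$. Then $P_k(s)$ determines the image under $\pi$ of the state reached by $s$.

    \smallskip\noindent
    \emph{3) If the machine rejects, then $E_k$ is lossless for $A$.}
    Fix $T$. By Theorem~\ref{thm:char}, it suffices to show that $\{y\}\times B$ is winning in $A\|T$ if and only if $\{\pi(y)\}\times B$ is winning in $D\|T$. The states $y$ and $\pi(y)$ enable the same uncontrollable events. Hence (G1) is preserved by both the image and the preimage under $\pi$. Completions project to completions, so the image of a good family is good.

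    It remains to prove (G2) for the preimage of the winning family. It is enough to follow some safe path of $D\|T$ into the plain copy, because from there any safe completion can be followed to a marked state. In the initial control state, take $c_1$. In the monitored copy, follow a safe completion, then $u_0$, and then another safe completion up to its first $\#$. We are now either in the plain copy, or at $d_0$ with $n=0$ and $b$ blank.

    In the latter case, some safe path from this point has an error in its first round. Suppose otherwise. Every safe path can be prolonged to a marked state, and by any enabled uncontrollable event. So a configuration reached by a safe path in this round is not a rejecting halting one. If it is existential, one of its successors is also reached. If it is universal, both are, since after the scanned symbol the path can be prolonged by either of $u_1$ and $u_2$. As all computations halt, the machine accepts, a contradiction.

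    Follow such a path to its first error. If the error is $\ev{quit}$, we enter the plain copy. If $o$ is wrong, then $o\ne p$, and some $\ev{jump}_i$ is available. Otherwise, $a$ is wrong for the cell $o$. In this case, set $\alpha$ to this cell by flips before following the path. Then $b$ holds the true content of the cell up to the error, at which $\ev{hit}$ enters the plain copy.

    \smallskip\noindent
    \emph{4) If the machine accepts, then $E_k$ is not lossless for $A$.}
    Fix an accepting strategy. Let $T$ be the finite tree of the strings of shared events of the error-free rounds that follow it. Mark its leaves, and let $\#$ lead from them to the root. After $c_1$, every reachable state of $A\|T$ can reach a marked state. After $c_2$, the monitored copy is never left, so no marked state is reachable. Thus $[c_1]\ne[c_2]$, whereas $P_k(c_1)=P_k(c_2)=\eps$. Both strings are viable by Lemma~\ref{lem:gate}. Indeed, the product of $A$ with the cycle $\ev{quit}\,\#$, marked after $\ev{quit}$, is nonblocking.

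    \smallskip\noindent
    \emph{5) A subsystem $G$ of polynomial size.}
    The generator $A$ has polynomially many control states. Its registers are updated independently of each other, and every guard is a conjunction of conditions on single registers. Let $G$ have the states $(q,i,z_i)$, where $q$ is a control state and $1\le i\le m$, an unmarked state $\bot$ without transitions, and an initial state. From the initial state, $m$ unobservable private events lead to the $m$ triples describing the initial state of $A$. From $(q,i,z_i)$, each transition of $q$ updates $q$ and $z_i$ as in $A$, except that it leads to $\bot$ if its condition on register $i$ fails. A triple is marked if its control state is.

    For a state $y=(q,z_1,\dots,z_m)$ of $A$, put $X_y=\{(q,i,z_i)\mid 1\le i\le m\}$. If $e$ leads from $y$ to $y'$ in $A$, then every state of $X_y$ can execute $e$, and $X_y\cdot e=X_{y'}$. Any other event enabled in $X_y$ is controllable and leads to an estimate containing $\bot$, which belongs to no type. Hence $X_y\times B$ is winning if and only if $\{y\}\times B$ is. The additional state in the initial estimate makes no difference, as in Lemma~\ref{lem:initial}. Thus $G$ and $A$ have the same observations of viable strings, with the same equivalence on them. By Theorem~\ref{thm:char}, $E_k$ is lossless for $G$ if and only if it is lossless for $A$.
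  \end{proof}

\section{Unobservable shared events}\label{sec:hidden}
  We now allow one shared event $a$ to be unobservable, so that \eqref{eq:product} fails. The observations of a subsystem then carry information on the number of occurrences of $a$, which a finite environment can count only up to a threshold and modulo a period. We exploit this limitation. The argument is in the spirit of separation by recognizable relations \cite{BFM23}, but uses no result on that problem.

\subsection{Auxiliary results and definitions}
  A \textsc{Fractran} program is a finite list of positive fractions. It defines a partial map $g$ on the nonnegative integers, which multiplies $n$ by the first fraction that gives an integer. The program \emph{halts} on $n_0\ge1$ if the orbit $n_0,g(n_0),\dots$ reaches a number at which $g$ is undefined. The set of nonhalting instances is not recursively enumerable \cite{Conway87}. All members of the orbit are positive. Let $m$ be a common multiple of the denominators. For each residue $r$ modulo $m$, either $g$ is undefined on its class, or $g(mq+r)=c_rq+d_r$ with nonnegative integers $c_r$ and $d_r$.

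  We read the number $2n+1$ as the assertion that $n$ is in the orbit, and $2n$ as its negation. For a bit string $\beta=\beta_0\dots\beta_{l-1}$, put
  \begin{align*}
    I_1(\beta)={}&\{0\}\cup\{2n+\beta_n\mid n<l\}\,,\\
    I_2(\beta)={}&\{0,\,2n_0+1\}\cup\{2n\mid n\ge l,\text{ or }\beta_n=0,\text{ or $g(n)$ is undefined}\}\\
    &\cup\{2g(n)+1\mid n<l,\ \beta_n=1,\text{ and $g(n)$ is defined}\}\,.
  \end{align*}

  \begin{lem}\label{lem:emit}
    For $i=1,2$, a generator $J_i$ with the following properties can be constructed. Its observable events are two bits and $\ev{end}_i$. Its other events are $a$ and private unobservable events. The event $\ev{end}_i$ always leads to a state $z$, no other event leads to $z$, and $z$ has no transitions and is reachable from every state. For every $\beta$, the numbers of occurrences of $a$ in the strings of $L(J_i)$ with observation $\beta\,\ev{end}_i$ form the set $I_i(\beta)$.
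  \end{lem}
  \begin{proof}
    The generator guesses, by private unobservable events, which part of $I_i(\beta)$ to produce. A constant is produced by executing $a$ that many times. For $2n$ or $2n+\beta_n$ with $n<l$, it executes $aa$ after each bit preceding a guessed position $n$. It then checks the required condition on $\beta_n$ and $n\bmod m$, and executes one more $a$ if necessary. For $2n$ with $n\ge l$, it executes $aa$ after every bit, and then any number of further times. For $2g(n)+1$, it guesses $r$ and executes $a^{2c_r}$ after each of some number of blocks of $m$ bits. It then passes $r$ more bits, requires the bit $1$, and executes $a^{2d_r+1}$. In each case, the remaining bits and $\ev{end}_i$ follow without $a$. Finally, the states from which $z$ is unreachable are deleted.
  \end{proof}

  Define a subsystem $J$ with the shared events $a$, $\#$, and $\$$, of which the last two are controllable. It contains $J_1$ and $J_2$, with disjoint private events and with their states $z$ identified. The observable events of $J_1$ are uncontrollable, and those of $J_2$ are controllable. The initial state of $J$ is $p_0$, and its only marked state is $z'$. The remaining transitions are as follows, where $J_i$ stands for its initial state:
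  \begin{gather*}
    p_0\xrightarrow{d}p_1\,,\qquad p_0\xrightarrow{e_1}s_1\,,\qquad p_0\xrightarrow{e_2}s_2\,,\qquad p_1\xrightarrow{e_2}s_2\,,\qquad z\xrightarrow{\$}z'\,,\\
    s_1\xrightarrow{u}J_1\,,\qquad s_1\xrightarrow{u'}k_1\,,\qquad k_1\xrightarrow{a}k_1\,,\qquad k_1\xrightarrow{\#}s_1\,,\\
    s_2\xrightarrow{\ev{go}}J_2\,,\qquad y\xrightarrow{\ev{abort}}k_2\,,\qquad k_2\xrightarrow{a}k_2\,,\qquad k_2\xrightarrow{\#}s_2\,.
  \end{gather*}
  Here $y$ ranges over the states of $J_2$ other than $z$. The events $u$ and $u'$ are observable and uncontrollable, and $d$, $e_1$, $e_2$, $\ev{go}$, and $\ev{abort}$ are controllable. Every state of $J$ can reach $z'$.

  \begin{lem}\label{lem:halt}
    If the program halts on $n_0$, then there is an environment $T$ with an initial state $0$ such that $\{p_0\}\times\{0\}$ is winning in $J\|T$ and $\{p_1\}\times\{0\}$ is not.
  \end{lem}
  \begin{proof}
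    Let $\nu$ exceed all members of the orbit. The environment counts the occurrences of $a$ in states $0,\dots,2\nu$, staying in $2\nu$ once it is reached. From a counting state $j$, the event $\#$ leads to $0$, and $\$$ leads to a state $j'$. Every $\alpha=\alpha_0\dots\alpha_{\nu-1}\in\{0,1\}^\nu$ is a private controllable event. Say that $\alpha$ \emph{contradicts} $j$ if $j=2n+b$ with $1\le n<\nu$, $b\in\{0,1\}$, and $\alpha_n\ne b$. From $j'$, the event $\alpha$ leads to an unmarked state without transitions if it contradicts $j$, and to the only marked state of $T$ otherwise.

    From $p_0$, enable $e_1$ and disable $d$ and $e_2$. Always enable $\#$ and $\$$. After observing $u\,\beta\,\ev{end}_1\,\$$, enable a single $\alpha$ that agrees with $\beta$ on their common positions. It contradicts no member of $I_1(\beta)$. This supervisor is nonblocking, so $\{p_0\}\times\{0\}$ is winning.

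    From $p_1$, the observation of any path to a marked state ends with $\ev{go}\,\beta\,\ev{end}_2\,\$\,\alpha$, and the counter is $0$ at this occurrence of $\ev{go}$. If the final estimate is winning, then $\alpha$ contradicts no member of $I_2(\beta)$. In particular, $\alpha_{n_0}=1$. If $n$ is in the orbit and $\alpha_n=1$, then $2n\notin I_2(\beta)$. Hence $g(n)$ is defined and $2g(n)+1\in I_2(\beta)$, so $\alpha_{g(n)}=1$. By induction, $g$ is defined on the whole orbit, a contradiction.
  \end{proof}

  \begin{lem}\label{lem:loop}
    Suppose that the program does not halt on $n_0$. Let $T$ be any environment, and let $B$ be a nonempty set of its states closed under private unobservable transitions. Then $\{p_0\}\times B$ is winning in $J\|T$ if and only if $\{p_1\}\times B$ is.
  \end{lem}
  \begin{proof}
    For such a set $B$, let $B[j]$ be the set of states reached from $B$ in $T$ by unobservable strings with exactly $j$ occurrences of $a$. Put $B[I]=\bigcup_{j\in I}B[j]$. By Lemma~\ref{lem:emit},
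    \begin{equation}\label{eq:burst}
      \begin{aligned}
        (\{s_1\}\times B)\cdot u\,\beta\,\ev{end}_1&=\{z\}\times B[I_1(\beta)]\,,\\
        (\{s_2\}\times B)\cdot \ev{go}\,\beta\,\ev{end}_2&=\{z\}\times B[I_2(\beta)]\,.
      \end{aligned}
    \end{equation}
    These sets are nonempty, because $0\in I_i(\beta)$.

    \smallskip\noindent
    \emph{1) There are $\beta$ and $\beta'$ with $B[I_2(\beta)]\subseteq B[I_1(\beta')]$.}
    The set $B[j+1]$ is a function of $B[j]$, and $T$ is finite. So there are $\nu,h\ge1$ with $B[j+h]=B[j]$ for all $j\ge2\nu$. Let $\beta$ have length $\nu$, with $\beta_n=1$ if and only if $n$ is in the orbit, and let $\beta'=\beta\,0^h1^h$. Since $g$ is defined on the whole orbit, every member of $I_2(\beta)$ below $2\nu$ is a true assertion about the orbit. It therefore belongs to $I_1(\beta')$. Moreover, $I_1(\beta')$ contains a number $j\ge2\nu$ from every residue class modulo $2h$. This accounts for the other members of $I_2(\beta)$.

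    \smallskip\noindent
    \emph{2) If $\{s_1\}\times B$ is winning, then so is $\{s_2\}\times B$.}
    Let $\cG$ consist of the winning estimates and of
    \begin{enumerate}
      \item[(i)] all $\{s_2\}\times B$ such that $\{s_1\}\times B$ is winning,
      \item[(ii)] all $\{k_2\}\times B$ such that $\{k_1\}\times B$ is winning, and
      \item[(iii)] all estimates whose first components are states of $J_2$ other than $z$, and whose second components lie in a set $B$ such that $\{k_1\}\times B$ is winning.
    \end{enumerate}
    In (i)--(iii), the only observable uncontrollable events that can occur are private to $T$. They preserve the forms (i) and (ii). They preserve (iii) as well, because $k_1$ never blocks $a$. Thus (G1) holds.

    For (G2), start from any state of an estimate of the form (iii). The event $\ev{abort}$ leads to $\{k_2\}\times B'$ with $B'\subseteq B$, which has the form (ii) by Lemma~\ref{lem:opt}(b). From a state $(k_2,t)$ in (ii), copy a safe completion of $(k_1,t)$ up to and including its first $\#$. This path stays in (ii) until it ends in (i).

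    From a state $(s_2,t)$ in (i), take $\beta$ and $\beta'$ as in step 1. Execute $\ev{go}$ and then a string of $J_2$ with observation $\beta\,\ev{end}_2$ and no occurrence of $a$. All these events are private to $J$, so $T$ cannot block them. The intermediate estimates have the form (iii), because
    \[
      (\{s_1\}\times B)\cdot u'=\{k_1\}\times\bigcup_{j\ge0}B[j]
    \]
    is winning. By \eqref{eq:burst} and step 1, the last estimate is contained in $\{z\}\times B[I_1(\beta')]$. This set is reached from $\{s_1\}\times B$ by uncontrollable events, so it is winning. By Lemma~\ref{lem:opt}(b), the path has arrived at a winning estimate. Hence $\cG$ is good.

    \smallskip\noindent
    \emph{3) The states $p_0$ and $p_1$.}
    Add to the winning estimates all $\{p_i\}\times B$ such that $\{p_{1-i}\}\times B$ is winning. Condition (G1) holds, since the only uncontrollable events at these states are private to $T$. From $p_0$, the event $d$ leads to a winning estimate. From $(p_1,t)$, copy a safe completion of $(p_0,t)$ until just before its first event of $J$. If this event is $d$, the current estimate is already winning. If it is $e_2$, execute it. If it is $e_1$, execute $e_2$ instead and use step 2. Thus (G2) holds.
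  \end{proof}

\subsection{Undecidability of losslessness}
  \begin{theorem}\label{thm:undec}
    The set of pairs consisting of a subsystem and a lossless coordinator event set is not recursively enumerable, and in particular it is undecidable. This holds for subsystems with three shared events, exactly one of them unobservable, and for coordinator event sets that omit only one observable event.
  \end{theorem}
  \begin{proof}
    Let $E_k$ consist of all observable events of $J$ except $d$. We show that $E_k$ is lossless if and only if the program does not halt on $n_0$.

    Suppose that it does not halt, and let $T$ be an environment with $\opt(J\|T)\neq\emptyset$. The outside view of $w$ is $O(w)$ with $d$ erased. It determines the estimate of $w$, except for the choice between $\{p_0\}\times B$ and $\{p_1\}\times B$. By Lemma~\ref{lem:loop}, it determines whether this estimate is winning. Let the outside supervisor permit exactly the views with winning estimates, and let the local supervisor permit everything. By Lemma~\ref{lem:opt}(a), the closed-loop language is $\opt(J\|T)$.

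    Suppose that it halts. Add a new initial state to the environment of Lemma~\ref{lem:halt}. From this state, let a private controllable event $c$ lead to $0$. Let another one lead to a marked state with self-loops under all shared events. Because of the second event, and because every state of $J$ can reach $z'$, both $\eps$ and $d$ belong to the optimum. By Lemma~\ref{lem:halt}, so does $c$, but $dc$ does not. The outside supervisor has the same view of $c$ and $dc$, and the local supervisor cannot disable $c$. Hence $E_k$ is not lossless.
  \end{proof}

  The same boundary applies to the basic question of compositional synthesis. Call two subsystems $G$ and $G'$ with the same shared events \emph{interchangeable} if, for every environment $T$ of both, a nonblocking supervisor exists for $G\|T$ exactly when one exists for $G'\|T$.

  \begin{cor}\label{cor:equiv}
    Under partial observations, interchangeability is 2EXPTIME-complete if all shared events are observable. It is undecidable if one shared event may be unobservable.
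  \end{cor}
  \begin{proof}
    A nonblocking supervisor exists if and only if the initial estimate is winning. For the upper bound, let two new controllable events lead from a new initial state to $G$ and $G'$. Theorem~\ref{thm:compute} then decides whether their initial estimates are equivalent. For the lower bound, use the proof of Theorem~\ref{thm:complete}, and apply step 5 to $A$ started after $c_1$ and after $c_2$. For undecidability, compare $J$ started in $p_0$ with $J$ started in $p_1$, using Lemmas~\ref{lem:halt} and~\ref{lem:loop}.
  \end{proof}

\section{Conclusion}\label{sec:conclusion}
  We have asked what a partially observed subsystem must report so that coordination control is nonblocking and least restrictive in every environment. If the shared events are observable, the answer is a single coarsest reporter. It is computed once for each subsystem, at a cost that does not depend on the rest of the system. If a shared event is unobservable, no algorithm recognizes the lossless event sets, so every decidable sufficient condition misses some of them.

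  These results concern the information that the coordinator needs. They do not remove the cost of computing its decisions for a given system, and for one particular environment less information may be enough. Two questions remain for future work. One is to find large classes of subsystems for which the canonical reporter is computable in polynomial time. The other is to treat controllable events that are not observable, for which a least restrictive supervisor need not exist.

\begin{thebibliography}{99}
\bibitem{BFM23} P.~Barcel\'o, D.~Figueira, and R.~Morvan. Separating automatic relations. In \emph{Proc. MFCS}, 2023.
\bibitem{CL08} C.~G. Cassandras and S.~Lafortune. \emph{Introduction to Discrete Event Systems}. Springer, second edition, 2008.
\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28, 1981.
\bibitem{CM89} H.~Cho and S.~I. Marcus. On supremal languages of classes of sublanguages that arise in supervisor synthesis problems with partial observation. \emph{Math. Control Signals Systems}, 2, 1989.
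\bibitem{Conway87} J.~H. Conway. FRACTRAN: A simple universal programming language for arithmetic. In \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem{FMFA07} H.~Flordal, R.~Malik, M.~Fabian, and K.~{\AA}kesson. Compositional synthesis of maximally permissive supervisors using supervision equivalence. \emph{Discrete Event Dyn. Syst.}, 17, 2007.
\bibitem{KMS10} J.~Komenda, T.~Masopust, and J.~H. van Schuppen. Supervisory control synthesis of discrete-event systems using coordination scheme. arXiv:1007.2707, 2010. Journal version in \emph{Automatica}, 48, 2012.
\bibitem{KMS13} J.~Komenda, T.~Masopust, and J.~H. van Schuppen. Coordination control of discrete-event systems revisited. arXiv:1307.4332, 2013.
\bibitem{KMS14} J.~Komenda, T.~Masopust, and J.~H. van Schuppen. Maximally permissive coordination supervisory control -- towards necessary and sufficient conditions. arXiv:1403.4762, 2014.
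\bibitem{KMS15} J.~Komenda, T.~Masopust, and J.~H. van Schuppen. A relaxed framework for coordination control of discrete-event systems. arXiv:1501.07859, 2015.
\bibitem{LW88} F.~Lin and W.~M. Wonham. On observability of discrete-event systems. \emph{Inform. Sci.}, 44, 1988.
\bibitem{MMF23} R.~Malik, S.~Mohajerani, and M.~Fabian. A survey on compositional algorithms for verification and synthesis in supervisory control. \emph{Discrete Event Dyn. Syst.}, 33, 2023.
\bibitem{MKMJ26} S.~Miao, J.~Komenda, T.~Masopust, and Y.~Ji. Supervisory control under partial observation: Where observation consistency becomes decidable. arXiv:2609.27899, 2026.
\bibitem{MMF17} S.~Mohajerani, R.~Malik, and M.~Fabian. Compositional synthesis of supervisors in the form of state machines and state maps. \emph{Automatica}, 76, 2017.
\bibitem{Reif84} J.~H. Reif. The complexity of two-player games of incomplete information. \emph{J. Comput. System Sci.}, 29, 1984.
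\bibitem{SB11} K.~Schmidt and C.~Breindl. Maximally permissive hierarchical control of decentralized discrete event systems. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\bibitem{WM11} S.~Ware and R.~Malik. A state-based characterisation of the conflict preorder. arXiv:1108.0230, 2011.
\bibitem{WW96} K.~C. Wong and W.~M. Wonham. Hierarchical control of discrete-event systems. \emph{Discrete Event Dyn. Syst.}, 6, 1996.
\bibitem{WW04} K.~C. Wong and W.~M. Wonham. On the computation of observers in discrete-event systems. \emph{Discrete Event Dyn. Syst.}, 14, 2004.
\bibitem{ZW90} H.~Zhong and W.~M. Wonham. On the consistency of hierarchical supervision in discrete-event systems. \emph{IEEE Trans. Automat. Control}, 35, 1990.
\end{thebibliography}

\end{document}
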